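# Regularized Variable Projection for Clustered Parameters: A Sharp Threshold and the Passage from Gauss to Chebyshev Quadrature

Claude

*Autonomous unpublished manuscript*

**Abstract**

Böckmann's regularized variable projection computes the linear parameters of a separable model by Tikhonov regularization with parameter ε and then minimizes the residual alone. We study its global minimizers when the model has $l$ terms of one nondegenerate analytic family, the true nonlinear parameters form a single cluster of width $\delta\to0$, and the noise is $o(\delta^{2l-1})$. For almost all clusters, the parameters are recovered if and only if $\varepsilon=o(\delta^{3l-2})$. For the full Tikhonov functional the threshold is $\delta^{4l-2}$. As ε grows from $\delta^{3l-2}$ towards $\delta^l$, the minimizers of the residual pass through a chain of quadrature rules, from the Gauss rule to Chebyshev's rule with equal weights. For complex parameters we prove that all these rules exist. For real parameters the description holds whenever they exist, which is so on a nonempty open set of data.

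**Key words:** separable nonlinear least squares, variable projection, Tikhonov regularization, exponential fitting, Chebyshev quadrature

**AMS Subject Classifications:** 65D10, 65F22, 65D32

## 1 Introduction

Decay curves and spectra are commonly fitted by a sum

$$\sum_{j=1}^{l}a_j\varphi(x_j,t) \tag{1}$$

of $l\ge2$ copies of one function, for example $\varphi(s,t)=e^{st}$. Let $z$ be the vector of measurements at $t^1,\dots,t^m$. Put $\phi(s):=(\varphi(s,t^i))_{i=1}^m$ and $\Phi(x):=[\phi(x_1),\dots,\phi(x_l)]$. When the $x_j$ are close together, $\Phi(x)$ is nearly rank deficient, and it is tempting to determine the amplitudes from

$$\min_a\{\|z-\Phi(x)a\|^2+\varepsilon\|a\|^2\},\qquad \varepsilon>0. \tag{2}$$

We ask how large ε may be before the nonlinear parameters are lost, and what is computed in their place when ε is larger.

The elimination of $a$ for $\varepsilon=0$ is the variable projection method of Golub and Pereyra [9]. Böckmann [2] proposed to solve (2) and to minimize only the resulting residual over $x$. She proved convergence of a trust-region method as $\varepsilon\to0$ for a fixed problem of constant rank. Later work mostly minimizes the whole functional in (2), cf. Chung and Nagy [4], Español and Pasha [7], and Comerso Salzer, Español and Jeronimo [5]. Zangrando et al. [14] allow the outer objective to differ from the inner one.

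For $l$ parameters at mutual distances of order δ, Batenkov, Goldman and Yomdin [1] showed in the Fourier setting that the critical noise level is $\delta^{2l-1}$. Denoyelle, Duval and Peyré [6] treated the total variation penalty for positive amplitudes. Under a nondegeneracy condition they obtained recovery when its parameter is $o(\delta^{2l-1})$ and dominates the noise. We know of no corresponding result for (2).

We prove the following for almost all clusters, under a nondegeneracy assumption on $\phi$ and with noise $o(\delta^{2l-1})$.

- The global minimizers of Böckmann's objective recover the cluster exactly when $\varepsilon=o(\delta^{3l-2})$. Those of the full functional do so exactly when $\varepsilon=o(\delta^{4l-2})$ (Theorem 5.1).
- For $\delta^{l+2d+2}\ll\varepsilon\ll\delta^{l+2d}$ with $0\le d\le l-2$, the minimizers of her objective approach quadrature rules for the true cluster that are exact to degree $l+d$. Their weights are given by a polynomial of degree $d$ in the nodes. This holds provided such a rule exists. We also find which rules are selected, the leading term of the residual and, for a sufficiently small search domain, the transitions between these ranges (Theorem 5.2).
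- For complex parameters these rules exist for every $d$. For real parameters we give sufficient conditions (Theorem 4.1).

The smallest eigenvalue of $\Phi^*\Phi$ at the true parameters has order $\delta^{2l-2}$. Thus Böckmann's variant tolerates a parameter larger by the factor $\delta^{-l}$ than the usual one, but both lose the solution long before ε improves the conditioning there.

## 2 Regularized Variable Projection for a Cluster

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. Both $x$ and $a$ have entries in $\mathbb K$; the complex case describes damped oscillations. We place the cluster at the origin and search in $S:=\{s\in\mathbb K:|s|\le\rho\}$. Norms are Euclidean.

**Assumption 2.1** *The function $\phi$, with values in $\mathbb K^m$, is analytic near $S$. For all $s_1,\dots,s_{2l}\in S$ the divided differences $\phi[s_1],\dots,\phi[s_1,\dots,s_{2l}]$ are linearly independent.*

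This is assumed throughout. It holds for small ρ as soon as the Taylor coefficients $\phi_i:=\phi^{(i)}(0)/i!$, $0\le i\le 2l-1$, are independent. Exponentials sampled at $m\ge2l$ distinct real points have this property, and for real exponentials every ρ is admissible. Let $e_0,\dots,e_{2l-1}$ be the Gram-Schmidt orthonormalization of these coefficients, and let $\gamma_i:=e_i^*\phi_i>0$.

For fixed $\theta,c\in\mathbb K^l$ the data are

$$z=\sum_{j=1}^l c_j\phi(\delta\theta_j)+w,\qquad \|w\|=o(\delta^{2l-1}). \tag{3}$$

Limits refer to a sequence $\delta\to0$ with $\varepsilon=\varepsilon(\delta)>0$, and $f\ll g$ means $f=o(g)$. The solution $a_R$ of (2) and its residual satisfy

$$F(x,\varepsilon):=z-\Phi a_R=\varepsilon(\varepsilon I+\Phi\Phi^*)^{-1}z,\qquad \varepsilon a_R=\Phi^*F(x,\varepsilon). \tag{4}$$

The problem of [2] and the usual regularized problem are, respectively,

$$\min\{\|F(x,\varepsilon)\|^2:x\in S^l\}, \tag{5}$$

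$$\min\{\|F(x,\varepsilon)\|^2+\varepsilon\|a_R(x,\varepsilon)\|^2:x\in S^l\}. \tag{6}$$

A sequence of global minimizers *resolves the cluster* if $(x/\delta,a_R)\to(\theta,c)$ after suitable reordering of the terms.

We regard the cluster as the functional $\nu(g):=\sum_jc_jg(\theta_j)$, with moments $\nu_i:=\nu(s^i)$. Nodes $\xi_j$ and weights $a_j$ define a quadrature formula for ν with error

$$E(g):=\nu(g)-\sum_ja_jg(\xi_j),\qquad E_i:=E(s^i).$$

For bounded $(\xi,a)$ and fixed $N$, Taylor's theorem gives

$$z-w-\Phi(\delta\xi)a=\sum_{i=0}^{N}\delta^iE_i\phi_i+O(\delta^{N+1}). \tag{7}$$

Let $P_d$ be the space of polynomials $q(s)=q_0+\dots+q_ds^d$ over $\mathbb K$, normed by their coefficients.

**Definition 2.1** *The set $\mathcal R(n,d,D)$ consists of all $(\xi,q)\in\mathbb K^n\times P_d$ for which the weights*

$$a_j=\overline{q(\xi_j)}\qquad(j=1,\dots,n)$$

*give $E_0=\dots=E_D=0$. Its elements are called rules. We write $\mathcal R_d:=\mathcal R(l,d,l+d)$ for $0\le d\le l-1$.*

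The set $\mathcal R_{l-1}$ describes the Gauss rule, which is the cluster itself. The set $\mathcal R_0$ describes Chebyshev's rule with equal weights, cf. Gautschi [8], and Chunaev [3] for its use with exponential sums. At prescribed nodes, polynomial weights occur in least squares quadrature, cf. Wilson [13]. We have not found the intermediate rules with free nodes in the literature.

## 3 Preliminaries

Suppose that the $\theta_j$ are distinct and the $c_j$ are nonzero. By Hermite interpolation, the map

$$(\xi,a)\mapsto\Big(\sum_{j=1}^l a_j\xi_j^i\Big)_{i=0}^{2l-1} \tag{8}$$

is a local diffeomorphism at $(\theta,c)$. For small real τ, the equations $E_0=\dots=E_{2l-2}=0$, $E_{2l-1}=-\tau$ therefore define a curve $(\xi(\tau),a(\tau))$ through $(\theta,c)$. This is the Prony curve, cf. Goldman, Salman and Yomdin [10]. Interpolating the conjugate weights places it in $\mathcal R(l,l-1,2l-2)$, with coefficient $q_{l-1}$ equal to

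$$\lambda(\tau):=\sum_j\overline{a_j(\tau)}\Big/\prod_{i\ne j}(\xi_j(\tau)-\xi_i(\tau)).$$

**Definition 3.1** *The cluster $(\theta,c)$ is generic if the $\theta_j$ are distinct, the $c_j$ are nonzero, and the following conditions hold.*

i) *For $1\le n\le l$, $0\le d\le l-1$ and $0\le D\le2l-1$, the map $(\xi,q)\mapsto(E_0,\dots,E_D)$ has a surjective real derivative at every point of $\mathcal R(n,d,D)$.*

ii) *Let $0\le p\le l-1$. Only finitely many monic polynomials ω of degree at most $l$, with exactly $p$ distinct zeros, all in $\mathbb K$, satisfy $\nu(s^i\omega)=0$ for $0\le i<p$. Each has $\nu(s^p\omega)\ne0$. If $\deg\omega>p$, its monic squarefree part $\tilde\omega$ has $\nu(\tilde\omega)\neq0$.*

iii) *The functions $|\lambda(\tau)|^2$ and $\|a(\tau)\|^2$ have nonzero derivatives at $\tau=0$.*

Condition ii) with $p=0$ says that $\nu_0\ne0$. By i), the set $\mathcal R(n,d,D)$ is empty if $D>n+d$. If $D=n+d$, it is a discrete real algebraic set and hence finite. Consequently

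$$q_d\ne0\ \text{ and }\ E_{n+d+1}\ne0\quad\text{on }\mathcal R(n,d,n+d),\quad\text{if } n+d\le2l-2. \tag{9}$$

**Lemma 3.1** *Almost every $(\theta,c)\in\mathbb K^{2l}$ is generic.*

**Proof:** Since (8) is a local diffeomorphism off a null set, it suffices to prove i) and ii) for almost all moment vectors $(\nu_0,\dots,\nu_{2l-1})$. Condition i) follows from Sard's theorem.

For ii), fix the multiplicities of the zeros and let $n=\deg\omega$. The $p$ equations express $\nu_n,\dots,\nu_{n+p-1}$ as polynomials in the $p$ zeros and the other $2l-p$ moments. This defines a polynomial map $\mathbb K^{2l}\to\mathbb K^{2l}$, almost all of whose fibres are finite by Sard's theorem. Either of the equations $\nu(s^p\omega)=0$ and $\nu(\tilde\omega)=0$ determines one more moment, namely $\nu_{n+p}$ or $\nu_p$. The moment vector then lies in a polynomial image of $\mathbb K^{2l-1}$, which is a null set.

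For iii), let $\omega(s)=\prod_j(s-\theta_j)$. Differentiation along the curve shows that $\sum_j(\dot a_jg(\theta_j)+c_j\dot\xi_jg'(\theta_j))$ is the coefficient of $s^{2l-1}$ in $g\in P_{2l-1}$. That coefficient is the sum of the residues of $g/\omega^2$, so

$$\dot a_j=-\frac{\omega''(\theta_j)}{\omega'(\theta_j)^3},\qquad \dot\xi_j=\frac1{c_j\omega'(\theta_j)^2}.$$

Both derivatives in iii) are thus rational in the real and imaginary parts of $(\theta,c)$. It suffices to make each nonzero at one real point.

The vector $\dot a$ is nonzero and independent of $c$, so $\sum c_j\dot a_j$ does not vanish identically. For the other derivative let $c_1\to0$. Then

$$\lambda(0)\to\sum_{j\ge2}\frac{c_j}{\omega'(\theta_j)},\qquad c_1\dot\lambda(0)\to\frac1{\omega'(\theta_1)^2}\sum_{j\ge2}\frac{c_j}{\omega'(\theta_j)(\theta_j-\theta_1)},$$

and both limits are nonzero for suitable $c_2,\dots,c_l$. □

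From now on the cluster is generic. The next lemma turns a rule into an upper bound for (5).

**Lemma 3.2** *Let $0\le d\le l-1$ and $D\le2l-2$. For every fixed rule in $\mathcal R(l,d,D)$ and every choice of $\varepsilon(\delta)$,*

$$\min_{x\in S^l}\|F(x,\varepsilon)\|^2\le\delta^{2D+2}\big(\gamma_{D+1}^2|E_{D+1}|^2+o(1)\big)+\varepsilon^2\delta^{-2d}\big(\gamma_d^{-2}|q_d|^2+o(1)\big). \tag{10}$$

**Proof:** Let $M=\varepsilon(\varepsilon I+\Phi\Phi^*)^{-1}$. For every $u\in\mathbb K^m$ we have $F=M(z-\Phi\Phi^*u)+(I-M)\varepsilon u$. Since $M^2+(I-M)^2\le I$,

$$\|F(x,\varepsilon)\|^2\le\|z-\Phi\Phi^*u\|^2+\varepsilon^2\|u\|^2. \tag{11}$$

For $(\xi,q)$ near the given rule, define $u\in\operatorname{span}(e_0,\dots,e_d)$ by $u^*\phi_i=\delta^{-i}q_i$ for $i\le d$. Locally uniformly,

$$\delta^du\to\bar q_de_d/\gamma_d,\qquad u^*\phi(\delta s)=q(s)+O(\delta).$$

Put $x=\delta\xi$, $a=\Phi^*u$ and $v=z-w-\Phi a$. Then $a_j=\overline{q(\xi_j)}+O(\delta)$.

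By (7), the continuous maps $(\xi,q)\mapsto(\delta^{-i}e_i^*v)_{i\le D}$ converge locally uniformly to $(\gamma_iE_i)_{i\le D}$. The limit map vanishes at the given rule and is a submersion there. By Brouwer's theorem, the approximating maps have zeros converging to that rule.

At these zeros $v$ is orthogonal to $\phi_0,\dots,\phi_D$, so (7) gives $v=\delta^{D+1}(\gamma_{D+1}E_{D+1}e_{D+1}+o(1))$. Since $w=o(\delta^{D+1})$, (10) follows from (11). □

In the other direction, a small residual forces the amplitudes to be values of a slowly varying function. This function plays a role like that of the dual certificate in [6].

**Lemma 3.3** *Let $x\in S^l$, $\xi=x/\delta$, $a=a_R(x,\varepsilon)$ and $r=F(x,\varepsilon)$. Put $Q(s):=r^*\phi(\delta s)/\varepsilon$, and let $T\in P_d$ be its Taylor polynomial at $0$. Then $a_j=\overline{Q(\xi_j)}$ and*

$$|E_i|\le C_i\,\delta^{-i}(\|r\|+\|w\|)\qquad(i\ge0), \tag{12}$$

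$$|Q(s)-T(s)|\le C\,|\delta s|^{d+1}\|r\|/\varepsilon\qquad(\delta s\in S), \tag{13}$$

$$\|a\|^2\le\operatorname{Re}\nu(Q)+\|w\|^2/(4\varepsilon). \tag{14}$$

*The constants are independent of $x,\delta,\varepsilon$, and $C$ remains valid when ρ is decreased.*

**Proof:** The formula for $a_j$ is (4), and (13) is Taylor's theorem.

List the points $\delta\theta_j$ and $x_j$ as $s_1,\dots,s_{2l}$. Newton's interpolation formula gives coefficients $b_n$, independent of $g$, with

$$\sum_jc_jg(\delta\theta_j)-\sum_ja_jg(x_j)=\sum_{n=1}^{2l}b_n\,g[s_1,\dots,s_n].$$

For $g=\phi$ the left side is $r-w$. Assumption 2.1 and compactness give $\|b\|=O(\|r-w\|)$ uniformly. Taking $g=s^i$ proves (12).

Finally, $\varepsilon\|a\|^2=r^*(z-r)=\varepsilon\nu(Q)+r^*w-\|r\|^2$, which implies (14). □

The main difficulty below is that nodes may leave the cluster. After passing to a subsequence and reordering, any sequence of node vectors in $\mathbb K^l$ has $n$ *near* nodes $\xi_j\to\zeta_j$ $(j\le n)$ and $k=l-n$ *far* nodes with $|\xi_j|\to\infty$. We put

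$$\omega(s):=\prod_{j\le n}(s-\zeta_j),\qquad W(s):=\prod_{j>n}(1-s/\xi_j). \tag{15}$$

The polynomial $W$ vanishes at the far nodes and tends to $1$ coefficientwise.

**Lemma 3.4** *Let $D\in\{l+d-1,l+d\}$ with $l\le D\le2l-2$. Consider a sequence of nodes as above, with weights such that $E_i\to0$ for $i\le D$.*

i) *We have $\nu(s^i\omega)=0$ for $i\le D-l$, and ω has at least $D-l+1$ distinct zeros.*

ii) *Suppose that $q\in P_d$ satisfies $a_j\to\overline{q(\zeta_j)}$ for $j\le n$ and $\limsup\|a\|^2\le\operatorname{Re}\nu(q)$. Then $(\zeta,q)\in\mathcal R(n,d,D-k)$, and the far weights tend to zero.*

**Proof:** For $i\le D-l$, the polynomial $s^iW\prod_{j\le n}(s-\xi_j)$ has degree at most $D$ and bounded coefficients, and it vanishes at all nodes. Applying $E$ and passing to the limit gives $\nu(s^i\omega)=0$. Definition 3.1 ii) then excludes $p\le D-l$ distinct zeros.

For $g\in P_{D-k}$ we have $E(gW)\to0$, which says that $(\zeta,q)$ is exact for $g$. By i) we have $n\ge1$, so $D-k\ge d$ and we may take $g=q$. Thus $\nu(q)=\sum_{j\le n}|q(\zeta_j)|^2$. The bound on $\|a\|^2$ now forces the far weights to zero. □

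## 4 Quadrature Rules: Existence

For $1\le d\le l-1$, the set $\mathcal R(l,d,l+d-1)$ contains $\mathcal R_d$ as the zero set of $E_{l+d}$. It contains $\mathcal R_{d-1}$ as the zero set of $q_d$. We compare these two functions at infinity. Write $\operatorname{sgn}y:=y/|y|$.

**Lemma 4.1** *Let $1\le d\le l-1$. There is a finite set $Z$ such that every unbounded sequence in $\mathcal R(l,d,l+d-1)$ has a subsequence on which $E_{l+d}\,q_d\ne0$ and $\operatorname{sgn}(E_{l+d}\,q_d)$ converges to a point of $Z$.*

**Proof:** Let $D=l+d-1$. Pass to a subsequence that tends to infinity and splits into near and far nodes. Exactness for $q$ gives

$$\sum_j|q(\xi_j)|^2=\nu(q). \tag{16}$$

By Lemma 3.4, ω has at least $d$ distinct zeros. After a further extraction, one of two cases holds.

Case 1: $\|q\|\to\infty$ and $q/\|q\|\to\hat q$. By (16), $q(\xi_j)=o(\|q\|)$ for all $j$, and $\nu(\hat q)\ge0$. Hence ω has exactly $d$ distinct zeros and $\hat q=\hat q_d\tilde\omega$ with $\hat q_d\ne0$. At a far node we would have $q(\xi_j)/(\|q\|\xi_j^d)\to\hat q_d$, so there is no far node.

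By Definition 3.1 ii), there are finitely many possibilities for ω, and

$$\operatorname{sgn}q_d\to\overline{\operatorname{sgn}\nu(\tilde\omega)},\qquad E_{l+d}=\nu\Big(s^d\prod_j(s-\xi_j)\Big)\to\nu(s^d\omega)\ne0.$$

This leaves finitely many limits.

Case 2: $q\to q^\infty$, so that $k\ge1$. By (16) and Lemma 3.4, the far weights tend to zero. Hence $q_d^\infty=\lim q(\xi_l)/\xi_l^d=0$, and $(\zeta,q^\infty)$ belongs to the finite set $\mathcal R(n,d-1,n+d-1)$. Put $N=n+d$. By (9),

$$\alpha:=E_N(\zeta,q^\infty)\ne0,\qquad\beta:=q^\infty_{d-1}\ne0.$$

The far moments $\Lambda_i:=\sum_{j>n}a_j\xi_j^i$ satisfy

$$\Lambda_N\to\alpha,\qquad\Lambda_i=O(1)\quad(i\le D),\qquad E_{l+d}=-\Lambda_{l+d}+O(1). \tag{17}$$

Eventually $q_d\neq0$, for otherwise $q(\xi_l)/\xi_l^{d-1}$ would tend to β along a subsequence. Therefore $q=(1-s/L)\tilde q$ with $|L|\to\infty$ and $\tilde q\to q^\infty$ in $P_{d-1}$. In particular $q_d\sim-\beta/L$.

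Write the far nodes as $\xi_j=L(1+\eta_j)$. Then $\bar a_j=-\eta_j\tilde q(\xi_j)$ with $\tilde q(\xi_j)\sim\beta\xi_j^{d-1}$. Since $a_j\to0$, we get $\eta_j\to0$.

If $k=1$, then $\Lambda_{l+d}=\xi_l\Lambda_N\sim\alpha L$, and so

$$E_{l+d}\,q_d\to\alpha\beta. \tag{18}$$

If $k\ge2$, put $\mu_0=\sum_{j>n}a_j$ and $\mu_1=\sum_{j>n}a_j\eta_j$. We have

$$\mu_1=-\overline{\beta L^{d-1}}\,(1+o(1))\sum_{j>n}|\eta_j|^2. \tag{19}$$

It follows that $\sum_{j>n}|a_j||\eta_j|^2=o(1)|\mu_1|$. Thus $L^{-i}\Lambda_i=\mu_0+(i+o(1))\mu_1$ for each fixed $i$.

Since $N+1\le D$, subtracting the cases $i=N$ and $i=N+1$ and using (17) gives $\mu_1\sim-\alpha L^{-N}$. Subtracting the cases $i=N+1$ and $i=N+2$ then gives $\Lambda_{N+2}\sim-\alpha L^2$. By (17) this requires $N+2>D$. Hence $k=2$, $N+2=l+d$, and

$$E_{l+d}\,q_d\sim-\alpha\beta L.$$

Comparing $\mu_1\sim-\alpha L^{-N}$ with (19) shows that $(\operatorname{sgn}L)^{l-1}\to\operatorname{sgn}(\alpha\beta)$. Again only finitely many limits are possible. □

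**Theorem 4.1**

i) *If $\mathbb K=\mathbb C$ and the cluster is generic, then $\mathcal R_d\ne\emptyset$ for all $0\le d\le l-1$.*

ii) *If $\mathbb K=\mathbb R$, the cluster is generic and all $c_j>0$, then $\mathcal R_{l-2}\ne\emptyset$.*

iii) *If $\mathbb K=\mathbb R$, all the sets $\mathcal R_d$ are nonempty for every cluster in some nonempty open set.*

**Proof:** i) Orient $\mathbb C^l\times P_d$ by the complex coordinates $\xi_j$ and $b_i:=\bar q_i$. The map $(E_0,\dots,E_{l+d})$ has finitely many zeros, all regular. Let $N_d$ be the sum of the signs of its real Jacobian determinant at these zeros.

For $d=0$ the equations are $lb_0=\nu_0$ and $\sum_j\xi_j^i=l\nu_i/\nu_0$ for $1\le i\le l$. They are solvable by Newton's identities. The map is holomorphic in this case, so $N_0>0$.

For $d\ge1$ choose $\chi\notin Z$ with $|\chi|=1$, and consider

$$H_t:=\big(E_0,\dots,E_{l+d-1},\,(1-t)E_{l+d}-t\chi b_d\big),\qquad0\le t\le1.$$

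A zero of $H_t$ lies in $\mathcal R(l,d,l+d-1)$ and satisfies $(1-t)E_{l+d}q_d=t\chi|q_d|^2$. So either $E_{l+d}q_d=0$ or $\operatorname{sgn}(E_{l+d}q_d)=\chi$. By Lemma 4.1, the zeros are bounded uniformly in $t$.

The maps $H_0$ and $H_1$ therefore have the same Brouwer degree on a large ball, cf. Ortega and Rheinboldt [11]. The degree of $H_0$ is $N_d$. The zeros of $H_1$ are the points of $\mathcal R_{d-1}$. Its Jacobian there is block triangular, and the last block, multiplication by $-\chi$, preserves orientation. Hence $N_d=N_{d-1}$, and $N_d=N_0>0$ for all $d$.

ii) Let $\pi_{l-1}$ be the monic orthogonal polynomial of degree $l-1$ for ν, and let $\pi_l=\prod_j(s-\theta_j)$. For real $t$, the zeros of $\pi_l-t\pi_{l-1}$ are real and simple, cf. Szegő [12, §3.3]. This polynomial is orthogonal to $P_{l-2}$, so the interpolatory formula at its zeros is exact to degree $2l-2$. We obtain a continuous curve in $\mathcal R(l,l-1,2l-2)$ on which $E_{2l-1}=-t\,\nu(\pi_{l-1}^2)$.

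As $t\to\pm\infty$, exactly one node escapes. This is Case 2 of Lemma 4.1 with $k=1$, and at both ends the near limit is the Gauss rule with $l-1$ nodes. By (18), $E_{2l-1}q_{l-1}$ has the same nonzero limit at both ends. Since $E_{2l-1}$ changes sign, so does $q_{l-1}$. A zero of $q_{l-1}$ belongs to $\mathcal R_{l-2}$.

iii) Take $c=(1,\dots,1)$ and distinct $\theta_j$. The pair $(\xi,q)=(\theta,1)$ belongs to every $\mathcal R_d$. The derivative of $(E_0,\dots,E_{l+d})$ there is singular exactly when some nonzero $g\in P_{l+d}$ satisfies

$$g'=h\prod_j(s-\theta_j)\ \text{ with } h\in P_{d-1},\qquad\sum_j\theta_j^i\,g(\theta_j)=0\quad(0\le i\le d),$$

where $P_{-1}=\{0\}$. This is a square linear system for $g(0)$ and $h$, whose determinant is a polynomial in θ.

Evaluate that determinant at a vector θ with exactly $d+1$ distinct entries. The equations force $g$ to vanish at these entries. Rolle's theorem then gives $d$ zeros of $h$, so $h=0$ and $g=0$. The determinant is therefore not the zero polynomial.

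Choose distinct $\theta_j$ for which all $l$ determinants are nonzero. The implicit function theorem gives the assertion for all clusters near $(\theta,c)$. □

## 5 Minimizers: Threshold and Convergence

**Theorem 5.1** *Let Assumption 2.1 hold, and let the data be given by (3) with a generic cluster.*

i) *A sequence of global minimizers of (5) resolves the cluster if and only if $\varepsilon=o(\delta^{3l-2})$.*

ii) *A sequence of global minimizers of (6) resolves the cluster if and only if $\varepsilon=o(\delta^{4l-2})$.*

**Proof:** We use the notation of Lemma 3.3 and first prove sufficiency. For (5), apply Lemma 3.2 to the cluster itself with $d=l-1$ and $D=2l-2$. This gives $\|r\|^2\le o(\delta^{4l-2})+O(\varepsilon^2\delta^{2-2l})$. For (6), comparison with $(\delta\theta,c)$ gives $\|r\|^2\le\|w\|^2+\varepsilon\|c\|^2$.

In either case the hypothesis implies $r=o(\delta^{2l-1})$, so $E_i\to0$ for $i\le2l-1$ by (12). Local inversion of (8) gives $(\xi',a')\to(\theta,c)$ with the same $2l$ moments as $(\xi,a)$. Two measures with at most $l$ atoms and the same $2l$ moments coincide. Hence $(\xi,a)$ is eventually a reordering of $(\xi',a')$.

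For necessity in i), suppose that $(\xi,a)\to(\theta,c)$ and $\delta^{3l-2}=O(\varepsilon)$ along a subsequence. Write $e_{l-1}=\sum_{i<l}\beta_i\phi_i$, where $\beta_{l-1}=1/\gamma_{l-1}$. Then

$$v:=\sum_{i<l}\beta_i\,\phi[x_1,\dots,x_{i+1}]\to e_{l-1}.$$

We have $r^*\phi[x_1,\dots,x_{i+1}]=\varepsilon\delta^{-i}Q[\xi_1,\dots,\xi_{i+1}]$. These divided differences of $Q$ converge because $Q(\xi_j)=\bar a_j$, and the last one tends to $\lambda(0)$. Estimating $\|r\|$ from below by $|r^*v|/\|v\|$ yields

$$\|r\|^2\ge\varepsilon^2\delta^{2-2l}\big(\gamma_{l-1}^{-2}|\lambda(0)|^2+o(1)\big).$$

Compare this with (10) for a fixed point of the Prony curve. We obtain $|\lambda(0)|^2\le|\lambda(\tau)|^2+C\tau^2$ for all small τ, with $C$ independent of τ. This contradicts Definition 3.1 iii).

For necessity in ii), suppose that $a\to c$ and $\delta^{4l-2}=O(\varepsilon)$ along a subsequence. Comparison with $(\delta\xi(\tau),a(\tau))$ gives, by (7),

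$$\varepsilon\|a\|^2\le\delta^{4l-2}\big(\tau^2\|\phi_{2l-1}\|^2+o(1)\big)+\varepsilon\|a(\tau)\|^2.$$

Hence $\|a(0)\|^2\le\|a(\tau)\|^2+C\tau^2$, which again contradicts Definition 3.1 iii). □

Above the threshold we distinguish plateaus (P) and transitions (T):

$$\begin{array}{llll}
\text{(P)}&0\le d\le l-2,&\delta^{l+2d+2}\ll\varepsilon\ll\delta^{l+2d},&D:=l+d;\\[2pt]
\text{(T)}&1\le d\le l-1,&\varepsilon\asymp\delta^{l+2d},&D:=l+d-1.
\end{array}$$

Every sequence with $\varepsilon=o(\delta^l)$ has a subsequence satisfying (P), (T) or $\varepsilon=o(\delta^{3l-2})$. Put

$$R^2:=\delta^{2D+2}+\varepsilon^2\delta^{-2d}.$$

After passing to a subsequence we may assume that $\varepsilon^2\delta^{-2d}/R^2\to\kappa\in[0,1]$. Define

$$J(\xi,q):=(1-\kappa)\gamma_{D+1}^2|E_{D+1}|^2+\kappa\,\gamma_d^{-2}|q_d|^2. \tag{20}$$

**Theorem 5.2** *Under the hypotheses of Theorem 5.1, let (P) or (T) hold, with κ as above. Assume that $\mathcal R_d\ne\emptyset$, which is automatic for $\mathbb K=\mathbb C$. In case (T) with $d<l-1$, assume also that $\rho\le\rho_0$, where $\rho_0>0$ depends only on $\phi,\theta,c$.*

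*Then, for global minimizers $x$ of (5), the sequence $(x/\delta,a_R)$ is bounded. Each accumulation point consists of the nodes and weights of a minimizer of $J$ on $\mathcal R(l,d,D)$. Moreover,*

$$\lim\frac{\|F(x,\varepsilon)\|^2}{R^2}=\min_{\mathcal R(l,d,D)}J>0. \tag{21}$$

**Proof:** Put $A=R\delta^{-D-1}$ and $B=R\delta^d/\varepsilon$, so that $A^{-2}+B^{-2}=1$. Under (P) we have $A\delta\to0$ and $B\delta\to0$. Under (T) both $A$ and $B$ are bounded.

Since $\mathcal R_d\subset\mathcal R(l,d,D)$, Lemma 3.2 gives $\|r\|=O(R)$. By Lemma 3.3,

$$E_i=O(A\delta^{D+1-i}),\qquad T_d=O(B),\qquad Q(s)=T(s)+O(B\delta|s|^{d+1}). \tag{22}$$

In particular $E_i\to0$ for $i\le D$. The last term of (14) also tends to zero. Take any subsequence, and extract one that splits into near and far nodes.

We first show that $T$ is bounded. Otherwise we may assume that $\|T\|\to\infty$ and $T/\|T\|\to\hat q\ne0$. By (14) and (22), $|Q(\xi_j)|^2=O(\|T\|)$, so $\hat q$ vanishes at all $\zeta_j$. Under (P), Lemma 3.4 gives at least $d+1$ distinct such points. Under (T) it gives at least $d$, and $\hat q_d=0$ by (22). In both cases $\hat q=0$, a contradiction.

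We may therefore assume that $T\to q\in P_d$. Then $Q\to q$ locally uniformly. By (14) and Lemma 3.4, $(\zeta,q)\in\mathcal R(n,d,D-k)$ and the far weights tend to zero.

Next we show that $k=0$. Suppose that $k\ge1$. Two observations hold along any subsequence.

a) If $A/\prod_{j>n}|\xi_j|\to0$, then $(\zeta,q)\in\mathcal R(n,d,D-k+1)$. Indeed, for $g=s^{D-k+1}$ the top coefficient of $gW$ has modulus $1/\prod_{j>n}|\xi_j|$. Since $E_{D+1}=O(A)$, we get $E(gW)\to0$.

b) If $B$ is bounded and $\delta\xi_j\to0$ for some far node, then $q_d=0$. Indeed, (22) gives $Q(\xi_j)/\xi_j^d\to q_d$, whereas $Q(\xi_j)\to0$.

Case (P): Here $D-k=n+d$. By (9), the conclusions of a) and b) are both false. From a) we obtain a subsequence with $\prod_{j>n}|\xi_j|=O(A)$. On it $A\to\infty$, hence $B\to1$, and every far node satisfies $\delta\xi_j=O(A\delta)\to0$. This contradicts b).

Case (T): Since $A$ is bounded, a) gives $(\zeta,q)\in\mathcal R(n,d,n+d)$. There are finitely many such rules with $n<l$. By (9), $|q_d|\ge\mu$ for a constant $\mu>0$ depending only on the cluster.

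Fix $(\xi^0,q^0)\in\mathcal R_d$. For this rule $E_{D+1}=0$, so (10) gives $\limsup\|r\|\delta^d/\varepsilon\le|q_d^0|/\gamma_d$. Evaluate (13) at a far node, divide by $|\xi_j|^d$, and use $|\delta\xi_j|\le\rho$. In the limit,

$$\mu\le|q_d|\le C\rho\,|q_d^0|/\gamma_d.$$

This is impossible if ρ is small enough, which defines $\rho_0$.

If $d=l-1$, no restriction on ρ is needed. By b), every far node satisfies $1/\xi_j=O(\delta)$, so the coefficient of $s^i$ in $W$ is $O(\delta^i)$. By (22), $E(gW)\to0$ for all $g\in P_{2l-2}$. The difference between ν and the near limit is then a measure with at most $2l-1$ atoms whose first $2l-1$ moments vanish. It must be zero, although ν has $l>n$ atoms. This is a contradiction.

Thus $k=0$ in all cases, and $(\xi,a)$ converges to the nodes and weights of $(\zeta,q)\in\mathcal R(l,d,D)$. From (7), and from $r^*\phi_i=\varepsilon\delta^{-i}T_i$ for $i\le d$, we obtain

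$$e_{D+1}^*r=\delta^{D+1}\big(\gamma_{D+1}E_{D+1}(\zeta,q)+o(1)\big),\qquad r^*e_d=\varepsilon\delta^{-d}\big(q_d/\gamma_d+o(1)\big).$$

Bessel's inequality gives $\liminf\|r\|^2/R^2\ge J(\zeta,q)$, while Lemma 3.2 gives $\limsup\|r\|^2/R^2\le\inf J$. Hence $(\zeta,q)$ minimizes $J$. The initial subsequence was arbitrary, so boundedness and the limit in (21) follow.

Under (P) the minimum is positive by (9). Under (T) we have $0<\kappa<1$, and a zero of $J$ would belong to the empty set $\mathcal R(l,d-1,l+d)$. □

On a plateau, the possible limits form the finite set $\mathcal R_d$, which depends on the cluster alone. The model function and the sampling points affect only the choice within that set, through $\gamma_d$ and $\gamma_{D+1}$. By (9), the degree of exactness is precisely $l+d$. Each increase of ε by the factor $\delta^{-2}$ therefore costs one moment and lowers the degree of the amplitude polynomial by one, until all amplitudes are equal.

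## 6 Examples

**Example 1: three damped oscillations.** Let $\mathbb K=\mathbb C$ and $l=3$. For a generic cluster, Theorems 5.1 and 5.2 give Table 6.1. Problem (6) loses the cluster already at $\varepsilon\asymp\delta^{10}$. The smallest eigenvalue of $\Phi^*\Phi$ at the true parameters has order $\delta^4$.

Table 6.1 Limits of the minimizers of (5) for $l=3$

| Range | Amplitudes | Moments reproduced |
|---|---|---|
| $\varepsilon\ll\delta^7$ | the true ones | $\nu_0,\dots,\nu_5$ |
| $\delta^7\ll\varepsilon\ll\delta^5$ | affine in the conjugate nodes | $\nu_0,\dots,\nu_4$ |
| $\delta^5\ll\varepsilon\ll\delta^3$ | all equal to $\nu_0/3$ | $\nu_0,\dots,\nu_3$ |

**Example 2: two real decays.** Let $\mathbb K=\mathbb R$, $l=2$ and $c_1,c_2>0$, and let the cluster be generic. Denote the mean, standard deviation and skewness of $\nu/\nu_0$ by $\mu$, σ and $y_0$.

For $\delta^4\ll\varepsilon\ll\delta^2$, the scaled nodes tend to $\mu\pm\sigma$ and both amplitudes tend to $\nu_0/2$. A strong component with a weak neighbour is thus reported as a symmetric pair.

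The set $\mathcal R(2,1,2)$ is parametrized, up to order, by the skewness $y$ of the rule, with

$$E_3=\nu_0\sigma^3(y_0-y),\qquad q_1=-\frac{\nu_0\,y}{\sigma(y^2+4)}.$$

For $\varepsilon=K\gamma_1\gamma_3\sigma^4\delta^4$ with fixed $K>0$, every limiting skewness therefore minimizes

$$(y-y_0)^2+\frac{K^2y^2}{(y^2+4)^2}.$$

Suppose that $y_0>2$. For small $K$ the minimizer exceeds $y_0$, so regularization first makes the amplitudes more unequal. It tends to $0$ as $K\to\infty$. It never equals $2$, because the derivative there is $2(2-y_0)\ne0$. The limiting fit must therefore jump as $K$ increases.

**Example 3: a missing real rule.** If $\mathbb K=\mathbb R$, $l=2$ and $c_1c_2<0$, then $\nu_0\nu_2-\nu_1^2=c_1c_2(\theta_1-\theta_2)^2<0$. No real rule with equal weights has these moments, so $\mathcal R_0$ is empty. Theorem 5.1 and the transition at $\varepsilon\asymp\delta^4$ still apply to generic clusters. We do not determine the minimizers on a real plateau for which $\mathcal R_d$ is empty.
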